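# Radial Critics: A Short Proof That the Midpoint Divergence Is Definite

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem behind Midpoint Generative Models (Shlenskii et al., 2026): for every symmetric stochastic interpolant, the generalized Midpoint Divergence is zero exactly when the endpoint distributions agree. From a smooth test function $h$ we build a bounded continuous vector field, the *radial critic*, whose pairing with the displacement at time zero equals $\mathbb E h(X_1)-\mathbb E h(X_0)$. A vanishing divergence makes this pairing zero, and the theorem follows. This three-line calculation replaces the signed-measure analysis in the original proof. It needs only first moments and also gives a quantitative bound.

## 1 Introduction

Flow models generate data by following a path from one distribution to another [1, 2, 3]. Recent work uses the same paths to compare distributions, with applications to representation learning [4], one-step generation [5], and two-sample testing [6, 7]. These applications need the comparison to be *definite*: it must return zero for equal distributions and for no other pair.

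The main theorem of Shlenskii et al. [5, Theorem 3.3] gives this guarantee for their training objective, the generalized Midpoint Divergence. Its proof lets the interpolation time tend to zero, derives an equation for the signed measure $p_1-p_0$, and solves that equation. Wang et al. [6] later found a short transport argument, which covers the noiseless linear interpolant only.

In this note, we prove the general theorem by writing down one vector field. Given a test function $h$ and the mean $m=\mathbb E X_0$, average the gradient of $h$ along the segment from $m$ to $x$:

$$
g(x)=\int_0^1\nabla h\big(m+s(x-m)\big)\,ds .
$$

Then any two independent integrable endpoints satisfy

$$
\mathbb E\big\langle g(X_0)+g(X_1)-\mathbb E g(X_0),\;X_1-X_0\big\rangle=\mathbb E h(X_1)-\mathbb E h(X_0).
$$

If the divergence vanishes, so does the left side, and no test function can tell $p_0$ from $p_1$.

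**This note makes two contributions:**

- We prove the identity above (§3.1) and deduce definiteness for every symmetric stochastic interpolant (§3.2). The second-moment assumption of [5] is relaxed to first moments.
- We use the same identity to bound differences of expectations in terms of the divergence. We also show that the Wasserstein bound behind the transport argument fails once the path carries noise (§3.3).

## 2 Background

This section fixes notation for the interpolation paths (§2.1) and for the divergence built on them (§2.2). The definitions are those of [5].

### 2.1 Symmetric Stochastic Interpolants

Let $X_0\sim p_0$, $X_1\sim p_1$, and $\epsilon\sim\mathcal N(0,\mathrm{Id})$ be independent random vectors in $\mathbb R^d$. A stochastic interpolant [3] is a path

$$
X_t=I_t(X_0,X_1)+\sigma_t\epsilon,\qquad t\in[0,1],
$$

with $I_0(x_0,x_1)=x_0$, $I_1(x_0,x_1)=x_1$, and $\sigma_0=\sigma_1=0$. It is *symmetric* if

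$$
I_t(x_0,x_1)=I_{1-t}(x_1,x_0),\qquad \sigma_t=\sigma_{1-t}. \tag{1}
$$

The functions $I$ and $\sigma^2$ are taken to be $C^2$. We use this regularity only through the pointwise limits

$$
X_t\to X_0,\qquad X_{1-t}\to X_1\qquad\text{as }t\downarrow0. \tag{2}
$$

We call the interpolant *linear* if $I_t(x_0,x_1)=(1-t)x_0+tx_1$, and *noiseless* if $\sigma_t\equiv0$.

### 2.2 Generalized Midpoint Divergence

Assume that $p_0$ and $p_1$ have finite first moments. Toss an independent fair coin $B$, and let $\widetilde X_t$ equal $X_t$ if $B=0$ and $X_{1-t}$ if $B=1$. The symmetrized displacement field and the generalized Midpoint Divergence are

$$
\widetilde v_t(x)=\mathbb E\big[X_1-X_0\mid \widetilde X_t=x\big],
\qquad
D(p_0,p_1)=\int_0^{1/2}\mathbb E\big\|\widetilde v_t(\widetilde X_t)\big\|^2\,dt\in[0,\infty].
$$

In [5], this divergence is denoted by $D^{I,\sigma}_{\text{t-mid}}$.

By a *critic* we mean a bounded Borel map $f:\mathbb R^d\to\mathbb R^d$. Its pairing with the displacement is $A_t(f):=\mathbb E\langle f(\widetilde X_t),X_1-X_0\rangle$. Conditioning on $\widetilde X_t$ and averaging over $B$ give, respectively,

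$$
A_t(f)=\mathbb E\big\langle f(\widetilde X_t),\,\widetilde v_t(\widetilde X_t)\big\rangle, \tag{3}
$$

$$
A_t(f)=\tfrac12\,\mathbb E\big\langle f(X_t)+f(X_{1-t}),\,X_1-X_0\big\rangle. \tag{4}
$$

## 3 Radial Critics

We first turn each test function into a critic (§3.1). We then state the definiteness theorem and compare our argument with the original one (§3.2). The quantitative statements in §3.3 are not needed for the theorem. Proofs are collected in Appendix A, where A.1 and A.2 make up the whole proof of definiteness.

### 3.1 Endpoint Identity

At $t=0$, formula (4) no longer involves the interpolant. Moreover, when a function of $X_1$ is paired with $X_1-X_0$, independence lets us replace $X_0$ by its mean $m$. We therefore want a field whose inner product with $x-m$ reproduces a given test function up to a constant. The fundamental theorem of calculus provides one.

**Definition 3.1 (Radial critic).** Let $m=\mathbb E X_0$. For $h\in C_c^\infty(\mathbb R^d)$, set

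$$
g(x)=\int_0^1\nabla h\big(m+s(x-m)\big)\,ds,
\qquad
f_h(x)=2g(x)-\mathbb E g(X_0).
$$

Subtracting $\mathbb E g(X_0)$ makes the next identity exact even when the endpoints have different means.

**Proposition 3.1 (Endpoint identity).** *Let $X_0$ and $X_1$ be independent and integrable. For every $h\in C_c^\infty(\mathbb R^d)$, the field $f_h$ is bounded and continuous, and*

$$
A_0(f_h)=\mathbb E h(X_1)-\mathbb E h(X_0).
$$

### 3.2 Definiteness

If $D(p_0,p_1)=0$, then (3) gives $A_t(f_h)=0$ for almost every $t$, and continuity carries this to $t=0$. Proposition 3.1 then yields the harder direction of the main theorem.

**Theorem 3.1 (Definiteness of the generalized Midpoint Divergence).** *For every symmetric stochastic interpolant and all distributions $p_0,p_1$ on $\mathbb R^d$ with finite first moments,*

$$
D(p_0,p_1)=0\quad\Longleftrightarrow\quad p_0=p_1 .
$$

This contains Theorem 3.3 of [5] and its noiseless linear case, Theorem 3.2 there.

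**What is simplified.** Our proof shares two steps with [5, Appendix A.5]: exchanging the endpoints when $p_0=p_1$, and letting $t\downarrow0$ for the converse. After that limit, the original proof takes five further steps:

1. It extends the limiting identity to Borel test functions by a monotone-class argument.
2. It shows that the endpoints have a common mean $\bar x$.
3. It derives the vector-valued measure equation $(x-\bar x)(p_1-p_0)(dx)=0$.
4. It divides by the coordinates of $x-\bar x$ on a countable cover of $\mathbb R^d\setminus\{\bar x\}$.
5. It excludes a remaining atom at $\bar x$.

Proposition 3.1 replaces these steps, leaving only the standard fact that smooth test functions determine a distribution. The original proof divides indicator functions by $x_j-\bar x_j$, so its quotients are discontinuous and must be kept away from a singularity. We instead factor $x-m$ out of $h(x)-h(m)$. The remaining factor $g$ is bounded and continuous on all of $\mathbb R^d$, so it passes directly through the limit and leaves no exceptional point.

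### 3.3 Quantitative Definiteness

Because the radial critic is explicit, it also shows what a small divergence implies.

**Proposition 3.2 (Control of smooth test functions).** *In the setting of Theorem 3.1, let $h\in C_c^\infty(\mathbb R^d)$ have an $L$-Lipschitz gradient with $\|\nabla h\|\le1$. For every $\tau\in(0,1/2]$,*

$$
\big|\mathbb E h(X_1)-\mathbb E h(X_0)\big|
\le 3\sqrt{\frac{D(p_0,p_1)}{\tau}}
+L\sup_{0\le t\le\tau}\mathbb E\Big[\|\widetilde X_t-\widetilde X_0\|\,\|X_1-X_0\|\Big].
$$

Consider the linear interpolant with $\sigma_t=\sqrt{\sigma t(1-t)}$, the schedule chosen in [5]. Here $\widetilde X_t-\widetilde X_0=\pm t(X_1-X_0)+\sigma_t\epsilon$. The supremum is therefore at most $\tau M+\sqrt{\sigma\tau dM}$, where $M=\mathbb E\|X_1-X_0\|^2$. Suppose that distributions $q_n$ and $p$ have uniformly bounded second moments and that $D(q_n,p)\to0$. Letting $n\to\infty$ and then $\tau\downarrow0$ shows that $q_n\to p$ weakly.

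For the noiseless linear interpolant, Wang et al. [6, Proposition 3.1] prove the stronger bound $W_1^2\le2D$, where $W_1$ is the 1-Wasserstein distance, and they deduce definiteness from it. No bound of that form holds in the generality of Theorem 3.1.

**Proposition 3.3 (Noise breaks the Wasserstein bound).** *Take $d=1$ and a symmetric linear interpolant with $\sigma_t>0$ on $(0,1)$. For $p_0=\delta_0$ and $p_1=\frac12(\delta_{-a}+\delta_a)$,*

$$
W_1(p_0,p_1)^2=a^2,\qquad D(p_0,p_1)=o(a^2)\quad\text{as }a\downarrow0 .
$$

## 4 Related Work

Three lines of work bear on our argument: midpoint criteria, proofs by transport, and classical constructions of test functions.

**Midpoint criteria.** Wang et al. [4] showed that the midpoint velocity of linear Flow Matching vanishes only for equal distributions, assuming that the characteristic functions have no zeros. The closest work to ours is that of Shlenskii et al. [5], who introduced the random flip and the generalized divergence. Theirs is the only earlier proof we know that covers all symmetric interpolants. *We keep their exchange argument and endpoint limit, and replace the rest of their proof by one identity.*

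**Proofs by transport and reflection.** On the noiseless linear path, $X_1-X_0$ is the velocity of $X_t$. Wang et al. [6] exploit this through the continuity equation. In our notation, they obtain $\mathbb E h(X_1)-\mathbb E h(X_0)=2\int_0^{1/2}A_t(\nabla h)\,dt$, which settles that case under first moments. For a curved or noisy path, the displacement is in general not the velocity, so this derivation does not apply. English et al. [7, §3.1] allow noise and use an endpoint limit, but they start from a different hypothesis, namely that $X_t$ and $X_{1-t}$ have the same law. *Like [6], we express a difference of expectations through the pairing. We integrate along segments from the mean rather than along the interpolant, which is why the path can be arbitrary.*

**Test-function constructions.** The factorization $h(x)-h(m)=\langle g(x),x-m\rangle$ is Hadamard's lemma; see [8, Lemma 2.1]. Choosing an auxiliary function so that a characterizing identity returns a difference of expectations is the basic idea of Stein's method [9]. Pairings of the form $\mathbb E[Xg(X)]$ for centered $X$ also underlie the zero-bias transformation [10]. *These devices are classical. Our contribution is the critic $f_h$ and the resulting proof of definiteness.*

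## 5 Discussion and Limitations

The generalized Midpoint Divergence is definite because every smooth test function can be converted into a critic at time zero. The conversion uses only independence and the fundamental theorem of calculus.

The argument has two limitations. First, like the original proof, it draws on times near zero and does not explain what intermediate times add during training. In particular, it does not cover the midpoint-only divergence of [5, Theorem 3.1], a separate statement that we prove for completeness in Appendix B. Second, the bound in Proposition 3.2 concerns the population divergence rather than a learned critic, and we do not claim that it is optimal.

## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. arXiv:2210.02747, 2022.

[2] X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

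[3] M. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. *Journal of Machine Learning Research*, 26(209):1–80, 2025.

[4] Y. Wang, L. Wang, S. Liu, and T. Suzuki. Zero-flow encoders. arXiv:2602.00797, 2026.

[5] D. Shlenskii, N. Gushchin, L. Novitskiy, D. V. Dylov, and A. Korotin. Midpoint generative models. arXiv:2605.29920, 2026.

[6] Y. Wang, L. Wang, S. Liu, and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.

[7] E. English, K. Fukumizu, and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

[8] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[9] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 2, pages 583–602, 1972.

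[10] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7(4):935–952, 1997.

[11] W. Liu, X. Wang, P. Wan, and X. Yue. Amortized moment matching for visual generation. arXiv:2607.26860, 2026.

[12] P. Billingsley. *Probability and Measure*. Third edition, Wiley, 1995.

## A Proofs

Appendices A.1 and A.2 prove the main theorem from the definitions. Appendices A.3 and A.4 prove the statements of §3.3.

### A.1 Proof of Proposition 3.1

Since $\nabla h$ is bounded and Lipschitz, so are $g$ and $f_h$. The fundamental theorem of calculus gives

$$
\langle g(x),x-m\rangle=h(x)-h(m). \tag{5}
$$

Put $c=\mathbb E g(X_0)$. Starting from (4) at $t=0$ and finishing with (5), we find

$$
\begin{aligned}
A_0(f_h)
&=\mathbb E\big\langle g(X_1)+(g(X_0)-c),\;(X_1-m)-(X_0-m)\big\rangle\\
&=\mathbb E\langle g(X_1),X_1-m\rangle-\mathbb E\langle g(X_0),X_0-m\rangle\\
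&=\mathbb E h(X_1)-\mathbb E h(X_0).
\end{aligned}
$$

The second equality holds because $X_0-m$ and $g(X_0)-c$ are centered and independent of $X_1$. The three discarded terms, $\langle g(X_1),X_0-m\rangle$, $\langle g(X_0)-c,X_1-m\rangle$, and $\langle c,X_0-m\rangle$, therefore have mean zero. ∎

### A.2 Proof of Theorem 3.1

Assume $p_0=p_1$. Exchanging $X_0$ and $X_1$ preserves the law of $(X_0,X_1,\epsilon)$ and, by (1), exchanges $X_t$ and $X_{1-t}$. It thus changes the sign of the integrand in (4), so $A_t(f)=0$ for every critic $f$ and every $t$. Taking $f=\widetilde v_t/(1+\|\widetilde v_t\|)$ in (3) gives $\widetilde v_t(\widetilde X_t)=0$ almost surely. Hence $D(p_0,p_1)=0$.

Now assume $D(p_0,p_1)=0$, and let $h\in C_c^\infty(\mathbb R^d)$. By (3), $A_t(f_h)=0$ for almost every $t\in[0,1/2]$. Since $f_h$ is bounded and continuous and $X_1-X_0$ is integrable, (2) and dominated convergence in (4) give $A_t(f_h)\to A_0(f_h)$ as $t\downarrow0$. Proposition 3.1 now yields

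$$
\mathbb E h(X_1)-\mathbb E h(X_0)=A_0(f_h)=0 .
$$

As $h$ was arbitrary, $p_0=p_1$. ∎

### A.3 Proof of Proposition 3.2

By Definition 3.1, $\|g\|\le1$ and $g$ is Lipschitz with constant $\int_0^1Ls\,ds=L/2$. Thus $\|f_h\|\le3$ and $f_h$ is $L$-Lipschitz. Using (3) for the first term below and the definition of $A_t$ for the second,

$$
\begin{aligned}
|A_0(f_h)|&\le|A_t(f_h)|+|A_t(f_h)-A_0(f_h)|\\
&\le3\,\mathbb E\|\widetilde v_t(\widetilde X_t)\|+L\,\mathbb E\Big[\|\widetilde X_t-\widetilde X_0\|\,\|X_1-X_0\|\Big].
\end{aligned}
$$

Average over $t\in[0,\tau]$. By Cauchy–Schwarz, the average of $\mathbb E\|\widetilde v_t(\widetilde X_t)\|$ is at most $\sqrt{D(p_0,p_1)/\tau}$. Proposition 3.1 identifies the left side with $|\mathbb E h(X_1)-\mathbb E h(X_0)|$. ∎

### A.4 Proof of Proposition 3.3

Write $X_0=0$ and $X_1=aS$, where $S$ is a uniform random sign. Then $W_1(p_0,p_1)=a$ and $X_t=taS+\sigma_t\epsilon$. For $t\in(0,1)$, Bayes' rule gives

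$$
\mathbb E[X_1-X_0\mid X_t]=a\tanh\big(taX_t/\sigma_t^2\big).
$$

By Jensen's inequality, conditioning on $B$ in addition to $\widetilde X_t$ cannot decrease the mean square of the conditional expectation. Hence

$$
\frac{D(p_0,p_1)}{a^2}\le\frac12\int_0^1\mathbb E\tanh^2\!\left(\frac{ta\,(taS+\sigma_t\epsilon)}{\sigma_t^2}\right)dt .
$$

The right side tends to zero as $a\downarrow0$ by bounded convergence. ∎

## B The Midpoint-Only Divergence

Theorem 3.1 of [5] concerns the single-time quantity

$$
D_{\mathrm{mid}}(p_0,p_1)=\mathbb E\big\|\mathbb E[X_1-X_0\mid X_0+X_1]\big\|^2
$$

and is proved there by differentiating moment generating functions. An induction on moments also suffices. A related recursion, for Flow Matching with a Gaussian source, appears in [11].

We use two classical facts. A law on $\mathbb R$ whose moment generating function is finite near zero is determined by its moments [12, §30]. A law on $\mathbb R^d$ is determined by its one-dimensional projections [12, §29].

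**Theorem B.1 (Definiteness at the midpoint [5]).** *Suppose that $X_0\sim p_0$ and $X_1\sim p_1$ are independent and that $\mathbb E e^{\alpha\|X_j\|}<\infty$ for $j=0,1$ and some $\alpha>0$. Then $D_{\mathrm{mid}}(p_0,p_1)=0$ if and only if $p_0=p_1$.*

*Proof.* If $p_0=p_1$, apply the exchange argument of A.2 to the noiseless linear interpolant at $t=1/2$.

If $D_{\mathrm{mid}}(p_0,p_1)=0$, fix $u\in\mathbb R^d$ and put $U_j=\langle u,X_j\rangle$. For $n\ge1$, expand

$$
(y-x)(x+y)^{n-1}=y^n-x^n+\sum_{k=1}^{n-1}c_k\,x^ky^{n-k},
$$

where $c_{n-k}=-c_k$ because the left side is antisymmetric in $(x,y)$. At $(x,y)=(U_0,U_1)$, the left side is integrable, and conditioning on $X_0+X_1$ shows that its mean is zero. If $U_0$ and $U_1$ have the same moments $\mu_k$ for $k<n$, then by independence the sum has mean $\sum_k c_k\mu_k\mu_{n-k}=0$. Hence $\mathbb E U_0^n=\mathbb E U_1^n$. By induction, starting from the empty sum at $n=1$, all moments agree. The two facts above give $p_0=p_1$. ∎
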